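# Generic Strictness and Stability of Convex-Valued Naturally Quasiconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider continuous, naturally quasiconvex set-valued maps with compact convex values on a compact convex subset of a Euclidean space. We prove that those which are strictly naturally quasiconvex and rotund-valued form a dense $G_\delta$ set for the uniform Hausdorff metric. Moreover, every upper semicontinuous, naturally quasiconvex map with compact convex values is an epigraphical Painlevé–Kuratowski limit of such maps. Consequently, for a generic continuous map of this class and every compact convex feasible set, three kinds of minimal point sets and minimizer sets converge under all perturbations whose compact graphs converge in the Hausdorff sense. The main step is an approximation theorem for quasiconvex–concave functions. The approximating maps are set-valued, even if the given map is single-valued.

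**Keywords** Set-valued optimization · Natural quasiconvexity · Generic stability · Painlevé–Kuratowski convergence · Minimal point sets · Minimizer sets

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 26B25

## 1 Introduction

A basic question in vector optimization is whether the solutions of approximating problems approach those of the limit problem. For Painlevé–Kuratowski (P.K.) convergence of the data, it goes back to Attouch and Riahi [1]. Lucchetti and Miglierina [2] treated convex problems, Lalitha and Chatterjee [3] properly quasiconvex problems, and Huang [4] set-valued problems. Li, Wang and Lin [5] brought the convex and properly quasiconvex set-valued cases under one assumption, the natural quasiconvexity of Tanaka [6] and Kuroiwa [7]. For two-sided convergence they require the limit map to be *strictly* naturally quasiconvex and to have rotund values.

How much of the naturally quasiconvex class do these assumptions reach? A convex problem can be made strict by adding a small strictly convex term, but this operation destroys natural quasiconvexity (Example 2.1). Sums of quasiconvex functions are in fact subject to severe restrictions; see Debreu and Koopmans [8] and, for natural quasiconvexity, Ararat, Bilir and Mastrogiacomo [9]. A single quasiconvex function can be regularized by interpolating between its sublevel sets. Here, however, a continuum of scalarizations must be regularized together, and the results must again be the scalarizations of one map.

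Generic stability is known in the space of all continuous vector functions [10,11], and generic well-posedness is studied in [12]. Since arbitrarily small continuous perturbations destroy natural quasiconvexity, residual subsets of that space give no information about the present class. To our knowledge, it was not known whether strictly naturally quasiconvex maps are dense in it.

This paper settles the question for maps with compact convex values in finite dimensions.

1. Among continuous naturally quasiconvex maps on a compact convex set, those that are strict and rotund-valued form a dense $G_\delta$ set (Theorem 4.1).
2. Every upper semicontinuous naturally quasiconvex map on a closed convex set is an epigraphical P.K. limit of continuous, strict, rotund-valued maps (Theorem 4.2).
3. A generic continuous map is stable on all compact convex feasible sets simultaneously. The perturbed problems need only have compact graphs converging in the Hausdorff sense (Theorem 4.3).

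Sect. 2 collects definitions and scalarization facts. Sect. 3 proves the approximation theorem for quasiconvex–concave functions. Sect. 4 derives the three results above, and Sect. 5 concludes.

## 2 Preliminaries

Let $P\subseteq\mathbb R^l$, $l\ge2$, be a pointed closed convex cone with nonempty interior. We write $\mathbb B$ for the closed unit ball of the space under consideration. All set-valued maps have nonempty values.

Choose linear coordinates $y=(p,q)\in\mathbb R^{l-1}\times\mathbb R$ such that $e=(0,1)\in\operatorname{int}P$ and the functional $q$ is interior to the dual cone. Then
$$P=\{(p,q): q+w\cdot p\ge0\ \text{ for all }w\in W_P\},$$
where $W_P\subseteq\mathbb R^{l-1}$ is compact and convex, and $0\in\operatorname{int}W_P$.

**Definition 2.1** A point $y\in D\subseteq\mathbb R^l$ is

- *minimal* if $(D-y)\cap(-P)=\{0\}$;
- *weak minimal* if $(D-y)\cap(-\operatorname{int}P)=\emptyset$;
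- *Henig proper minimal* if $(D-y)\cap(-P')=\{0\}$ for a convex cone $P'$ with $P\setminus\{0\}\subseteq\operatorname{int}P'$.

These points form the sets $\mathrm{Min}_PD$, $\mathrm{Min}_{\operatorname{int}P}D$ and $\mathrm{Min}^H_PD$. For $F:A\rightrightarrows\mathbb R^l$, the pairs $(x,y)$ with $y\in F(x)$ and $y$ in the corresponding subset of $F(A)$ form the minimizer sets $\mathrm E_P(A,F)$, $\mathrm E_{\operatorname{int}P}(A,F)$ and $\mathrm E^H_P(A,F)$.

**Definition 2.2** (see [5,7]) Let $A\subseteq\mathbb R^k$ be convex. A map $F:A\rightrightarrows\mathbb R^l$ is *naturally quasiconvex* ($P$-NQF) if
$$[y_1,y_2]\cap(F(x)+P)\ne\emptyset\quad\text{whenever } y_i\in F(x_i),\ x\in[x_1,x_2].$$
It is *strictly* so ($P$-SNQF) if this holds with $\operatorname{int}P$ in place of $P$ whenever $x_1\neq x_2$ and $x\in\,]x_1,x_2[$. It is *rotund-valued* if its values are convex sets whose boundaries contain no segment.

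As in [5], $(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$ means P.K. convergence of the epigraphs $\{(x,y):x\in A_n,\ y\in F_n(x)+P\}$.

**Definition 2.3** Let $X,W$ be nonempty compact convex subsets of Euclidean spaces. The class $\mathcal M(X,W)$ consists of the bounded functions $m:X\times W\to\mathbb R$ such that

- each $m(\cdot,w)$ is lower semicontinuous (l.s.c.) and quasiconvex;
- each $m(x,\cdot)$ is concave and Lipschitz, with a constant independent of $x$.

We put $G_m(w,\tau)=\{x\in X:m(x,w)\le\tau\}$.

We use Sion's theorem [13] in the following form. On a product of compact convex sets, $\min\max=\max\min$ for a real function that is l.s.c. and quasiconvex in the minimized variable, and continuous and concave in the maximized variable.

For $m\in\mathcal M(X,W)$ define
$$f(x,p)=\max_{w\in W}\,(m(x,w)-w\cdot p),\qquad U(x)=\{(p,q):q\ge f(x,p)\}.\tag{1}$$
If $L$ is a Lipschitz constant of $m(x,\cdot)$, this function has a supergradient of norm at most $L$ at each point of $W$. Hence
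$$m(x,w)=\min_{|p|\le L}\,(f(x,p)+w\cdot p)\qquad(w\in W).\tag{2}$$

**Lemma 2.1** *Let $m\in\mathcal M(X,W)$.*

(a) *If $y_i\in U(x_i)$ and $x\in[x_1,x_2]$, then $[y_1,y_2]$ meets $U(x)$. Thus $\{x:U(x)\cap C\neq\emptyset\}$ is convex for every convex set $C$.*

(b) *For a nonempty compact convex $K\subseteq X$, the function $f_K(p)=\min_{x\in K}f(x,p)$ is convex, and*
$$U(K)=\{(p,q):q+w\cdot p\ge\textstyle\min_Km(\cdot,w)\ \text{ for all }w\in W\}.$$

*Proof* (a) Suppose that the segment misses $U(x)$. Sion's theorem on $[y_1,y_2]\times W$ gives $w$ with $m(x,w)>q_i+w\cdot p_i\ge m(x_i,w)$ for $i=1,2$. This contradicts quasiconvexity.

(b) By Sion's theorem, $f_K(p)=\max_{w\in W}(\min_Km(\cdot,w)-w\cdot p)$. □

For a compact-valued map $F$, put $m_F(x,w)=\min\{q+w\cdot p:(p,q)\in F(x)\}$. The next scalarization lemma is standard; compare [14] for single-valued maps.

**Lemma 2.2** *Let $A$ be compact and convex, and let $F$ be upper semicontinuous (u.s.c.) with compact convex values. Then $F$ is $P$-NQF if and only if $m_F\in\mathcal M(A,W_P)$. It is $P$-SNQF if and only if $m_F(\cdot,w)$ is strictly quasiconvex for every $w\in W_P$.*

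*Proof* The function $m_F$ is bounded, l.s.c. in $x$, and concave and uniformly Lipschitz in $w$. Its set $U(x)$ equals $F(x)+P$. For the direct implications, apply Definition 2.2 to points $y_i$ attaining $m_F(x_i,w)$. The first converse is Lemma 2.1(a).

For the second converse, suppose that $[y_1,y_2]$ misses $F(x)+\operatorname{int}P$. Separation gives $w\in W_P$ with $m_F(x_i,w)\le m_F(x,w)$ for $i=1,2$, contradicting strict quasiconvexity. □

*Example 2.1* The map $F(x)=\{\min(x_1,0)\,e\}$ is $P$-NQF on $[-1,1]^2$, but $F(x)+\varepsilon|x|^2e$ is not, for any $\varepsilon>0$. Indeed, consider the sublevel set of $\min(x_1,0)+\varepsilon|x|^2$ at height $\varepsilon/4$. At $(0,1/2)$ its upper boundary has left slope $-1/\varepsilon$ and right slope $0$, so the set is not convex.

For $m\in\mathcal M(X,W)$ put
$$m_\varepsilon(x,w)=\min\{m(x',w):x'\in X,\ |x'-x|\le\varepsilon\}.$$
This familiar thickening of sublevel sets (see [15]) again belongs to $\mathcal M(X,W)$.

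**Definition 2.4** A function $m'\in\mathcal M(X,W)$ is an *$\varepsilon$-approximation* of $m$ if $m_\varepsilon-\varepsilon\le m'\le m+\varepsilon$.

An $\varepsilon'$-approximation of an $\varepsilon$-approximation is an $(\varepsilon+\varepsilon')$-approximation. If $m$ is continuous, its $\varepsilon$-approximations converge to it uniformly as $\varepsilon\to0$.

## 3 Strict Approximation of the Scalarized Problems

Write $\mathcal M=\mathcal M(X,W)$. To break up a flat part of $m(\cdot,w)$, one would like to replace $m$ by $\max\{m,t(w)\}$ on a half-space. This preserves quasiconvexity. It usually destroys concavity, because $m(x,\cdot)$ crosses $t$ transversally. Our main tool removes this obstacle by a small preliminary perturbation. The slowly varying power in its proof plays the role of the usual logarithmic cut-off.

**Proposition 3.1** *Let $m\in\mathcal M$, let $K\subseteq X$ be nonempty, compact and convex, and let $\varepsilon>0$. There are $\tilde m\in\mathcal M$ and $\theta\in\,]0,\varepsilon]$ such that $|\tilde m-m|\le\varepsilon$ and, with*
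$$\tilde t(w)=\theta+\min_{x\in K}\tilde m(x,w),$$
*the function $\max\{\tilde m(x,\cdot),\tilde t\}$ is concave on $W$ for every $x\in K$.*

*Proof* **Step 1: a gradient estimate.** Let $L$ be a Lipschitz constant of $m$ in $w$, and let $M=\sup\{|f(x,p)|:x\in X,\ |p|\le L\}$. After multiplying $m$ and $\varepsilon$ by a small positive constant, we may assume
$$M+L\max_W|w|+L^2\le1/16.$$
Put $Y_0=\{(p,q):|p|\le L,\ |q|\le M\}$ and $Y(x)=U(x)\cap Y_0$. The map $Y$ has compact graph.

Choose $R\ge1$ and $\nu>0$ with $L^2/(2R)\le\varepsilon/4$ and $\nu\max_W|w|^2\le\varepsilon/4$. Define
$$\ell(y,w)=q+w\cdot p+\frac{|p|^2}{2R},\qquad
t(w)=\min_{y\in Y(K)}\ell(y,w)=\min_{|p|\le L}\Big(f_K(p)+w\cdot p+\frac{|p|^2}{2R}\Big).$$
By Lemma 2.1(b), the last expression is the minimum of a strongly convex function of $p$. Thus $t$ is concave on the whole space, and its gradient is the minimizer $p(w)$, which is $R$-Lipschitz.

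For $y\in Y_0$ and $w\in W$ put
$$g(y,w)=\ell(y,w)-t(w),\qquad d(y)=\max\{f_K(p)-q,0\}.$$
Both functions are continuous and convex in $y$. We have $|g|\le1/8$ and $d\le1/8$, and $d=0$ on $Y(K)$. Strong convexity gives
$$|\nabla_wg|^2=|p-p(w)|^2\le2R\,(g+d).\tag{3}$$

**Step 2: a modification of $g$.** Choose $\beta\in\,]0,1/2]$ and then $\alpha\in\,]0,1[$ such that
$$\alpha,\beta\le\varepsilon/8,\qquad 3R\alpha\le\beta\nu.$$
Then choose $0<\theta<\min\{\varepsilon/8,1\}$ so small that
$$\theta^{\alpha^2/(1+\alpha)}\le\alpha,\qquad(\theta/\beta)^{\alpha/(1+\alpha)}\le\alpha.\tag{4}$$
Define three convex functions on $[0,\infty[$ by $\Lambda(0)=\chi(0)=\chi'(0)=0$ and
$$\Lambda'(r)=\min\{r^\alpha,\theta^{\alpha-1}r\},\qquad s(d)=\beta d^{1+\alpha},\qquad
\chi''(d)=s'(d)^2\,\frac{\Lambda''(s(d))}{\Lambda'(s(d))}.$$
Explicitly, $\chi''(d)=\beta(1+\alpha)^2d^{\alpha-1}$ if $s(d)<\theta$, and $\chi''(d)$ is $\alpha$ times this expression if $s(d)>\theta$. By (4), $0\le\chi'\le8\beta$ on $[0,1]$. Hence $0\le\chi\le\beta$ on $[0,1/8]$.

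Write $s=s(d(y))$ and $z=g(y,w)+\chi(d(y))-\theta$, so that $z+s<1$. Set
$$\Psi(y,w)=\begin{cases}z,&z<0,\\ \Lambda(z+s)-\Lambda(s),&z\ge0.\end{cases}$$
On $[0,1]$ we have $0\le\Lambda'\le1$, and $\int_0^1(1-\Lambda')\le\alpha+\theta$. Therefore
$$|\Psi-g|\le\alpha+\beta+2\theta\le\varepsilon/2.\tag{5}$$

**Step 3: $\Psi(\cdot,w)$ is quasiconvex.** For $\tau\le0$, the set $\{\Psi\le\tau\}$ equals $\{z\le\tau\}$, which is convex. For $\tau>0$, put $\Gamma(\sigma)=\Lambda^{-1}(\tau+\Lambda(\sigma))\ge\sigma$. Then
$$\{\Psi\le\tau\}=\{y\in Y_0:g(y,w)+N(d(y))\le\theta\},\qquad N=\chi+s-\Gamma\circ s.$$
The derivative $\Gamma'(\sigma)=\Lambda'(\sigma)/\Lambda'(\Gamma(\sigma))$ is locally Lipschitz and takes values in $[0,1]$. Almost everywhere,
$$\Gamma''(\sigma)\le\frac{\Lambda''(\sigma)}{\Lambda'(\Gamma(\sigma))}\le\frac{\Lambda''(\sigma)}{\Lambda'(\sigma)}.$$
Consequently $N'=\chi'+(1-\Gamma'(s))s'$ is nonnegative and absolutely continuous, and
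$$N''=\chi''+(1-\Gamma'(s))s''-\Gamma''(s)s'^2\ge0.$$
Thus $N$ is convex and nondecreasing, and $\{\Psi\le\tau\}$ is convex.

**Step 4: concavity in $w$.** Fix $y$, and put
$$\Psi_1=\Lambda(\max\{z,0\}+s)-\Lambda(s)+\Lambda'(s)\min\{z,0\}.$$
This is a $C^{1,1}$ function of $z$ with derivative in $[0,1]$, and $\Psi=\min\{z,\Psi_1\}$. The function $t+z$ is affine in $w$. Along a unit-speed segment in $W$ we therefore have, almost everywhere,
$$(t+\Psi_1)''=(1-\partial_z\Psi_1)\,t''+\partial_z^2\Psi_1\,(z')^2.$$
The first term is nonpositive. The second vanishes almost everywhere on $\{z\le0\}$.

For $z>0$ put $r=z+s$. Then $g\le r+\theta$ and $d\le r^{1/(1+\alpha)}/\beta$. By (3), the second term is at most
$$2R\,\Lambda''(r)\Big(r+\theta+\frac{r^{1/(1+\alpha)}}{\beta}\Big).$$
If $\theta<r<1$, this is at most
$$2R\alpha\big(2r^\alpha+r^{\alpha^2/(1+\alpha)}/\beta\big)\le6R\alpha/\beta.$$
If $r<\theta$, it is at most $6R\theta^{\alpha^2/(1+\alpha)}/\beta\le6R\alpha/\beta$, by (4). Since $6R\alpha/\beta\le2\nu$, we conclude that
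$$t+\Psi_1-\nu|w|^2\quad\text{and}\quad t+\Psi-\nu|w|^2\quad\text{are concave on }W.\tag{6}$$

**Step 5: conclusion.** Define
$$\tilde m(x,w)=t(w)-\nu|w|^2+\min_{y\in Y(x)}\Psi(y,w).$$
This function is bounded, l.s.c. in $x$, and uniformly Lipschitz in $w$. It is concave in $w$ by (6), and quasiconvex in $x$ by Step 3 and Lemma 2.1(a). By (2) and (5), $|\tilde m-m|\le\varepsilon$.

On $Y(K)$ we have $d=0$. There $z=g-\theta$ has minimum $-\theta$, and $\max\{\Psi,0\}=\Psi_1$. Hence $\tilde t=t-\nu|w|^2$ and, for $x\in K$,
$$\max\{\tilde m(x,w),\tilde t(w)\}=\min_{y\in Y(x)}\big(t(w)+\Psi_1(y,w)-\nu|w|^2\big).$$
The right-hand side is concave by (6). □

We now remove wide flat parts of $m(\cdot,w)$ for all $w$ at once.

**Proposition 3.2** *Let $m\in\mathcal M$ and $\varepsilon,\eta>0$. There are an $\varepsilon$-approximation $m'$ of $m$ and $\gamma>0$ such that, for all $w\in W$ and $\tau\in\mathbb R$,*
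$$\operatorname{diam}G_{m'}(w,\tau)>\eta\quad\Longrightarrow\quad G_{m'}(w,\tau)\subseteq G_{m'}(w,\tau-\gamma)+\eta\mathbb B.\tag{7}$$

*Proof* **Step 1: the lowest levels.** Apply Proposition 3.1 with $K=X$ and a small tolerance. Then $\bar m=\max\{\tilde m,\tilde t\}$ belongs to $\mathcal M$ and is uniformly close to $m$.

A minimizer $x_0$ of $\tilde m(\cdot,w_0)$ satisfies $\tilde m(x_0,w)\le\tilde t(w)$ for all $w\in W$ near $w_0$. Combine finitely many such points by a smooth partition of unity, as in [16]. By quasiconvexity, this gives a smooth map $\xi:W\to X$ with $\tilde m(\xi(w),w)\le\tilde t(w)$.

Let $0<a\le\eta/2$. The thickening $\bar m_a(\cdot,w)$ equals its minimum $\tilde t(w)$ on $X\cap(\xi(w)+a\mathbb B)$. Choose $c>0$ such that $|x-\xi(w)|^2-c|w|^2$ is concave on $W$ for all $x\in X$, and put
$$m^0(x,w)=\bar m_a(x,w)+\kappa\min\{|x-\xi(w)|^2-a^2,0\}-\kappa c|w|^2,\qquad\kappa>0.$$
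This function is concave in $w$. Its sublevel sets in $x$ are either balls intersected with $X$ or sublevel sets of $\bar m_a$. Thus $m^0\in\mathcal M$. For sufficiently small tolerance, $a$ and $\kappa$, it is an $\varepsilon/2$-approximation of $m$. With $\gamma_0=\kappa a^2/6$,
$$\operatorname{diam}G_{m^0}\big(w,\min_Xm^0(\cdot,w)+3\gamma_0\big)\le\eta\qquad(w\in W).\tag{8}$$

**Step 2: the other levels.** Let $\mathcal U$ be a finite net of the unit sphere whose mesh, multiplied by $\operatorname{diam}X$, is at most $\eta/2$. List the pairs $(u_j,\sigma_j)$, $1\le j\le J$, such that $u_j\in\mathcal U$, $\sigma_j\in(\eta/4)\mathbb Z$ and
$$\min_Xu_j\cdot x-\eta\le\sigma_j\le\max_Xu_j\cdot x.$$
Given $m^{j-1}$, apply Proposition 3.1 with $K_j=\{x\in X:u_j\cdot x\ge\sigma_j\}$ and a tolerance $\varepsilon_j$. This gives $\tilde m_j$, $\tilde t_j$ and $\theta_j$. Define
$$m^j(x,w)=\begin{cases}\max\{\tilde m_j(x,w),\tilde t_j(w)\},&u_j\cdot x>\sigma_j+\eta/4,\\ \tilde m_j(x,w),&u_j\cdot x\le\sigma_j+\eta/4.\end{cases}$$
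Each sublevel set of $m^j(\cdot,w)$ is the corresponding set for $\tilde m_j$, possibly intersected with a closed half-space. Concavity in $w$ follows from Proposition 3.1. Hence $m^j\in\mathcal M$, and $|m^j-m^{j-1}|\le2\varepsilon_j$.

Put $b_j=\min\{\theta_j,\gamma_0\}$. Choose the tolerances successively so that
$$\sum_i2\varepsilon_i\le\tfrac12\min\{\varepsilon,\gamma_0\},\qquad\sum_{i>j}2\varepsilon_i\le b_j/4.$$
Let $m'=m^J$ and $\gamma=\min_jb_j/2$.

Suppose that $G=G_{m'}(w,\tau)$ has diameter greater than $\eta$. By (8), for each $j$ there is $x_j^-\in X$ with $m^j(x_j^-,w)\le\tau-2\gamma_0$. Fix $u\in\mathcal U$, and choose $j$ with $u_j=u$ and
$$\sigma_j+\eta/4<\max_Gu\cdot x\le\sigma_j+\eta/2.$$
Evaluating $m^j$ at a point where this maximum is attained gives $\tilde t_j(w)\le\tau+b_j/4$. Hence some $x_j^+\in K_j$ satisfies $\tilde m_j(x_j^+,w)\le\tau-3b_j/4$.

If $x_j^-\in K_j$, let $x=x_j^-$. Otherwise, let $x$ be the point of $[x_j^-,x_j^+]$ with $u\cdot x=\sigma_j$. At this point $m^j=\tilde m_j$, and we use the quasiconvexity of $\tilde m_j\le m^j$. In both cases $x\in K_j$ and $m^j(x,w)\le\tau-3b_j/4$. Therefore $m'(x,w)\le\tau-\gamma$.

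So $G'=G_{m'}(w,\tau-\gamma)$ is nonempty and $\max_{G'}u\cdot x\ge\max_Gu\cdot x-\eta/2$ for every $u\in\mathcal U$. For $x\in G$, the function $u\mapsto\min_{x'\in G'}u\cdot(x-x')$ is $(\operatorname{diam}X)$-Lipschitz. It is at most $\eta/2$ on $\mathcal U$, hence at most $\eta$ on the unit sphere. Since $G'$ is compact and convex, (7) follows. □

This construction introduces jumps. We remove them by applying the same proposition with the two variables exchanged: jumps of $m$ correspond to flat parts of a distance function.

**Proposition 3.3** *Every $m\in\mathcal M$ has a continuous $\varepsilon$-approximation, for every $\varepsilon>0$.*

*Proof* Let $L$ be a Lipschitz constant of $m$ in $w$. We first show that, for all $\varepsilon,\eta>0$, there are $\gamma>0$ and an $\varepsilon$-approximation $m'$ which is $L$-Lipschitz in $w$ and satisfies
$$|m'(x,w)-m'(x',w)|\le\eta\quad\text{whenever }|x-x'|\le\gamma.\tag{9}$$

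Let $M=\sup|m|+1$, $D=\operatorname{diam}X+1$ and $Z=W\times[-M,M]$. For $\zeta=(w,\tau)\in Z$ and $x\in X$ put
$$\mu(\zeta,x)=-\operatorname{dist}\big(x,\{x'\in X:m(x',w)<\tau\}\big),$$
where the distance to the empty set is taken to be $D$. This function is concave and $1$-Lipschitz in $x$. For $0<c\le D$,
$$\{\zeta:\mu(\zeta,x)\le-c\}=\Big\{(w,\tau)\in Z:\tau\le\inf_{x'\in X,\ |x'-x|<c}m(x',w)\Big\}.\tag{10}$$
This set is closed and convex, and the other sublevel sets are $Z$ or empty. Thus $\mu\in\mathcal M(Z,X)$.

Take $0<\delta<1/3$ and $0<\eta_1<1$. Proposition 3.2 gives a $\delta$-approximation $\mu'$ of $\mu$ satisfying (7) with $\eta_1$ and some $\gamma_1>0$. Put $H(x)=\{\zeta\in Z:\mu'(\zeta,x)\le-2\delta\}$. This set is compact and convex, and
$$\{\mu(\cdot,x)\le-3\delta\}\subseteq H(x)\subseteq\{\mu(\cdot,x)\le-\delta\}+\delta\mathbb B.\tag{11}$$
In particular, $H(x)$ contains $W\times[-M,-M+1]$, so its diameter exceeds $\eta_1$. Let $L'>0$ be a Lipschitz constant of $\mu'$ in $x$. By (7),
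$$H(x)\subseteq H(x')+\eta_1\mathbb B\quad\text{whenever }|x-x'|\le\gamma_1/L'.\tag{12}$$

Define
$$m^*(x,w)=\max\{\tau-L|w-w'|:(w',\tau)\in H(x)\}.$$
This function is concave and $L$-Lipschitz in $w$. For fixed $w$ and $c$, let $C=\{(w',\tau)\in Z:\tau-L|w-w'|\ge c\}$. Then
$$\{x:m^*(x,w)<c\}=\{x:\min_{\zeta\in C}\mu'(\zeta,x)>-2\delta\},$$
with $\min\emptyset=+\infty$. This set is convex, so $m^*$ is quasiconvex in $x$. By (10) and (11),
$$m_{3\delta}\le m^*\le m+(1+L)\delta.$$
By (12), $|m^*(x,w)-m^*(x',w)|\le(1+L)\eta_1$ whenever $|x-x'|\le\gamma_1/L'$.

Let $m'$ be the l.s.c. envelope of $m^*$ in $x$. It is quasiconvex in $x$. As an increasing limit of infima over balls, it is concave and $L$-Lipschitz in $w$. It inherits both estimates, the second with $\gamma_1/(2L')$. Taking $\delta$ and $\eta_1$ small proves (9).

Now start from $m^0=m$. Let $m^j$ be an $\varepsilon_j$-approximation of $m^{j-1}$ satisfying (9) with $\eta=2^{-j}$ and some $\gamma_j$. Choose $\varepsilon_j\le2^{-j}\varepsilon$, and also $\varepsilon_j\le\gamma_{j-1}$ for $j\ge2$. Then
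$$|m^j-m^{j-1}|\le2^{1-j}+\varepsilon_j\qquad(j\ge2).$$
The sequence converges uniformly, and its limit is a continuous $\varepsilon$-approximation of $m$. □

**Proposition 3.4** *Let $m\in\mathcal M$ and $\varepsilon,r>0$. There is a continuous $\varepsilon$-approximation $m'$ of $m$ such that*
$$m'\Big(\frac{x_1+x_2}2,w\Big)<\max_{i=1,2}m'(x_i,w)\quad\text{whenever }w\in W,\ |x_1-x_2|\ge r.\tag{13}$$

*Proof* Choose $b\ge\max\{1,r\}$ with $X\subseteq b\mathbb B$, and put
$$a=\min\{\varepsilon/4,r/16,1/2\},\qquad\varrho(x)=a(2-|x|^2/b^2),\qquad\eta=\frac{ar^2}{48b^2}.$$
On $X$, the function $\varrho$ is $1$-Lipschitz with values in $[a,2a]$. At the midpoint of two points at distance at least $r/2$, it exceeds the average of its endpoint values by at least $3\eta$.

Let $m^1$ and $\gamma$ be given by Proposition 3.2 for $\varepsilon/4$ and $\eta$. Define
$$m^2(x,w)=\min\{m^1(x',w):x'\in X,\ |x'-x|\le\varrho(x)\}.$$
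Its sublevel sets $\{x\in X:\operatorname{dist}(x,G_{m^1}(w,\tau))\le\varrho(x)\}$ are closed and convex. Hence $m^2\in\mathcal M$ is a $2a$-approximation of $m^1$. By Proposition 3.3, $m^2$ has a continuous $\delta$-approximation $m'$, where we take $\delta<\min\{\varepsilon/4,\eta,\gamma/2\}$.

Let $|x_1-x_2|\ge r$, let $x$ be the midpoint, and put $\tau=\max_im'(x_i,w)$. There are points $x_i'\in X$ within $\delta$ of $x_i$ with $m^2(x_i',w)\le\tau+\delta$. Thus $G=G_{m^1}(w,\tau+\delta)$ has diameter at least $r-2\delta-4a>\eta$.

The function $\operatorname{dist}(\cdot,G)-\varrho$ is nonpositive at $x_1'$ and $x_2'$, so it is at most $-3\eta$ at their midpoint. Being $2$-Lipschitz, it is at most $-\eta$ at $x$. By (7),
$$\operatorname{dist}\big(x,G_{m^1}(w,\tau+\delta-\gamma)\big)\le\varrho(x).$$
Therefore $m'(x,w)\le m^2(x,w)+\delta\le\tau+2\delta-\gamma<\tau$. □

Combining these propositions gives the approximation theorem.

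**Theorem 3.1** *Let $\mathcal S$ be the space of continuous functions on $X\times W$ that are quasiconvex in $x$ and concave in $w$, with the uniform metric. The functions that are strictly quasiconvex in $x$ for every $w\in W$ form a dense $G_\delta$ subset of $\mathcal S$.*

*Proof* The space $\mathcal S$ is complete. For $m\in\mathcal S$, the functions
$$\max_{w'\in W}\,(m(x,w')-L|w-w'|)$$
belong to $\mathcal S\cap\mathcal M$ and converge uniformly to $m$ as $L\to\infty$. Hence, by Proposition 3.4, the set $\mathcal O_r$ of functions in $\mathcal S$ satisfying (13) is dense. It is open by compactness. Baire's theorem shows that $\bigcap_n\mathcal O_{1/n}$ is dense.

Every point of an open segment is the midpoint of a nondegenerate subsegment. So this intersection consists exactly of the functions in the statement. □

## 4 Generic Stability of the Minimal Point Sets and Minimizer Sets

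For a nonempty compact convex $A\subseteq\mathbb R^k$, let $\mathcal N(A)$ be the space of Hausdorff continuous $P$-NQF maps on $A$ with compact convex values. Give it the metric $\max_{x\in A}d_H(F(x),F'(x))$. It is complete by Lemma 2.2. Let $\mathcal R(A)$ be the subset of maps that are $P$-SNQF and rotund-valued.

**Theorem 4.1** *The set $\mathcal R(A)$ is a dense $G_\delta$ subset of $\mathcal N(A)$.*

*Proof* For each $r>0$, the condition that $m_F$ satisfy (13) is open. So is the condition that no $\partial F(x)$ contain a segment of length $r$. By Lemma 2.2, $\mathcal R(A)$ is a $G_\delta$ set.

To prove density, let $F\in\mathcal N(A)$ and $\delta>0$. First replace each point $(p,q)\in F(x)$ by $(\kappa p,q)$, with $\kappa<1$ close to $1$. We may then assume that $m_F(\cdot,w)$ is quasiconvex for all $w\in W=\kappa^{-1}W_P$. Note that $W_P\subseteq\operatorname{int}W$.

By Theorem 3.1, there are continuous functions $m^j\to m_F$, uniformly on $A\times W$, that are strictly quasiconvex in $x$ and concave in $w$. Put
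$$f_j(x,p)=\max_{w\in W}\,(m^j(x,w)-w\cdot p)+\frac{|p|^2}{2j},\qquad D_j(x)=\{(p,q):q\ge f_j(x,p)\}.$$
The sets $D_j(x)$ are rotund. Convex duality gives
$$\hat m^j(x,w):=\min_{(p,q)\in D_j(x)}(q+w\cdot p)=\max_{w'\in W}\Big(m^j(x,w')-\frac j2|w-w'|^2\Big).$$
The maximum is attained, so $\hat m^j$ is strictly quasiconvex in $x$. Also, $\hat m^j\to m_F$ uniformly on $A\times W$.

Let $y_j(x,w)$ attain the minimum above. We claim that
$$\operatorname{dist}(y_j(x,w),F(x))\to0\quad\text{uniformly on }A\times W_P.\tag{14}$$
Take $(x_j,w_j)\to(x,w)$ in $A\times W_P$. The $p$-component of $y_j(x_j,w_j)$ is a supergradient of $\hat m^j(x_j,\cdot)$ at $w_j$. Since $W_P\subseteq\operatorname{int}W$, the points $y_j(x_j,w_j)$ are bounded. Any cluster point $(p,q)$ satisfies
$$q+w'\cdot p\ge m_F(x,w')\qquad(w'\in W),$$
with equality at $w'=w$. By concavity, the inequality holds for all $w'\in\mathbb R^{l-1}$. Thus $(p,q)\in F(x)+\mathbb R_+e$, and the equality at $w$ gives $(p,q)\in F(x)$. Compactness and the continuity of $F$ now prove (14).

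Choose $b$ with $F(A)+2\delta\mathbb B\subseteq b\mathbb B$, and put
$$V(x)=\{y:\operatorname{dist}(y,F(x))\le\delta(2-|y|^2/b^2)\},\qquad F_j(x)=D_j(x)\cap V(x).$$
The set $V(x)$ is compact and rotund, and lies between $F(x)+\delta\mathbb B$ and $F(x)+2\delta\mathbb B$.

For large $j$, every point of $F(x)+(\delta/2)e$ satisfies both inequalities defining $F_j(x)$ strictly. These inequalities are convex in $y$ and jointly continuous. Hence $F_j$ is continuous and rotund-valued, and $d_H(F_j(x),F(x))\le2\delta$. By (14), $m_{F_j}=\hat m^j$ on $A\times W_P$ for large $j$. Lemma 2.2 gives $F_j\in\mathcal R(A)$. □

**Theorem 4.2** *Let $A\subseteq\mathbb R^k$ be nonempty, closed and convex. Let $F$ be u.s.c. and $P$-NQF on $A$, with compact convex values. There are compact convex sets $A_n\subseteq A$ and maps $F_n\in\mathcal R(A_n)$ such that*
$$A_n\xrightarrow{\rm P.K.}A,\qquad(A_n,F_n)\xrightarrow{\rm P.K.}(A,F).$$
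*If $A$ is compact, one can take $A_n=A$.*

*Proof* First let $A$ be compact. By Proposition 3.3, $m_F\in\mathcal M(A,W_P)$ has a continuous $\varepsilon$-approximation $m'$. Let $L$ be its Lipschitz constant in $w$, and let $f'$ be its function (1). For $M$ sufficiently large,
$$F'(x)=\{(p,q):|p|\le L,\ f'(x,p)\le q\le M\}$$
defines a continuous map with compact convex values. By (2), $m_{F'}=m'$, so $F'\in\mathcal N(A)$.

If $y\in F(x)+P$, then $y+\varepsilon e\in F'(x)+P$. Conversely, let $y\in F'(x)+P$. Lemma 2.1(b), applied to $K=A\cap(x+\varepsilon\mathbb B)$, gives $x'\in K$ with $y+\varepsilon e\in F(x')+P$. Thus the two epigraphs are within Hausdorff distance $2\varepsilon$. Now apply Theorem 4.1 to $F'$.

For unbounded $A$, apply this argument on $A_n=A\cap n\mathbb B$, for large $n$, with errors tending to zero. The epigraphs of the restrictions of $F$ increase to its closed epigraph, so the conclusion follows. □

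**Theorem 4.3** *Let $F$ belong to the dense $G_\delta$ set $\mathcal R(A)$, and let $C\subseteq A$ be any nonempty compact convex set. Let $F_n:C_n\rightrightarrows\mathbb R^l$ be arbitrary maps whose graphs are nonempty, compact, and converge in the Hausdorff metric to the graph of $F|_C$. Then:*

(a) $\mathrm E_{\operatorname{int}P}(C,F)=\mathrm E_P(C,F)=\operatorname{cl}\mathrm E_P^H(C,F)$;

(b) *each of $\mathrm E^H_P(C_n,F_n)$, $\mathrm E_P(C_n,F_n)$ and $\mathrm E_{\operatorname{int}P}(C_n,F_n)$ converges to $\mathrm E_P(C,F)$ in the P.K. sense;*

(c) *each of $\mathrm{Min}^H_PF_n(C_n)$, $\mathrm{Min}_PF_n(C_n)$ and $\mathrm{Min}_{\operatorname{int}P}F_n(C_n)$ converges to $\mathrm{Min}_PF(C)$ in the P.K. sense.*

*Proof* (a) For $w\in W_P$, the functional $q+w\cdot p$ has a unique minimizer $\zeta(w)$ on the graph of $F|_C$. Its $x$-component is unique by strict quasiconvexity, and its $y$-component is unique by rotundity. By compactness, $\zeta$ is continuous. Uniqueness also gives $\zeta(w)\in\mathrm E_P(C,F)$.

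By Lemma 2.1(b), $F(C)+P$ is convex. Separation therefore shows that every weak minimizer is some $\zeta(w)$.

If $w\in\operatorname{int}W_P$, a minimizer of $q+w\cdot p$ over any graph is a Henig minimizer: use the cone $P'=\{q+w\cdot p>0\}\cup\{0\}$. Since $\operatorname{int}W_P$ is dense in $W_P$, (a) follows.

(b) A cluster point of weak minimizers of $(C_n,F_n)$ lies in the graph of $F|_C$. It is a weak minimizer, since a strictly dominating point would yield strictly dominating points along the corresponding subsequence. By (a),
$$\limsup_n\mathrm E_{\operatorname{int}P}(C_n,F_n)\subseteq\mathrm E_P(C,F).$$
For $w\in\operatorname{int}W_P$, minimizers of $q+w\cdot p$ over the graphs of $F_n$ are Henig minimizers and converge to $\zeta(w)$. Lower limits are closed, so
$$\mathrm E_P(C,F)\subseteq\liminf_n\mathrm E^H_P(C_n,F_n).$$
The three kinds of minimizer sets are nested, which proves (b).

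(c) The graphs are uniformly bounded, so (b) can be projected onto $\mathbb R^l$. □

*Remark 4.1* Theorems 4.1 and 4.2 show that the assumptions placed on the limit map in [5, Theorems 3.4 and 4.1] hold generically and densely, in the senses stated above. We proved Theorem 4.3 directly because it differs from the statements in [5] in two necessary respects: it uses convergence of graphs rather than epigraphs, and its limit for Henig sets is a closure.

The next example illustrates both points.

*Example 4.1* Let $P=\mathbb R^2_+$, in the usual coordinates. Let $A=[-1,1]$ and $F(x)=\mathbb B+x^2(1,1)$, so that $F\in\mathcal R(A)$. The set $\mathrm{Min}^H_PF(A)$ is a quarter circle without its endpoints. Even for the constant sequence $F_n=F$, its P.K. limit is therefore the closed arc.

Next, let $F_n(x)=F(x)+[0,1]\times\{0\}$. These maps have the same epigraph as $F$. The point $(1,-1)$ is weak minimal in $F_n(A)$ but does not belong to $F(A)$. Thus convergence of epigraphs alone does not give upper convergence of the weak minimal point sets.

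## 5 Conclusions

For naturally quasiconvex maps with compact convex values in finite dimensions, strictness and rotundity can always be obtained by an arbitrarily small perturbation within the class. The perturbation is uniform for continuous maps on compact convex sets, and epigraphical for upper semicontinuous maps. In the continuous class these properties are generic. They give stability of all three kinds of minimal point sets and minimizer sets under convergence of compact graphs, on every compact convex feasible set.

The approximating maps constructed here are continuous and set-valued. We do not claim that they can be chosen smooth, or single-valued when the given map is single-valued.
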